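# 2-Bit Random Projections, Fisher Information, and a Single Wedge

Claude

*Autonomous unpublished manuscript*

## Abstract

When random projections are stored with two bits each, the accuracy of the best similarity estimate is governed by the Fisher information of a $4\times4$ table of counts. Li, Mitzenmacher and Shrivastava (2016) gave a formula for this information in terms of three Gaussian probabilities and their derivatives. We give a short, self-contained proof for every threshold and every correlation in $(-1,1)$.

In polar coordinates, the three probabilities come from one **wedge** and its bisector. The correlation enters only as an endpoint of integration, so the derivatives follow from the fundamental theorem of calculus. The proof uses neither the correlated normal density nor differentiation under an integral sign.

## 1 Introduction

Search systems often rank high-dimensional vectors by similarity while holding only a short sketch of each vector in memory. Random projections are a common source of such sketches, particularly in near neighbor search [4]. Keeping the sign of each projection gives the 1-bit scheme of [1, 3]. Schemes with more bits, and their estimators, are studied in [6, 7, 8]. The same estimation problem occurs in statistics as *polychoric correlation* [10, 15], and in radio astronomy [5].

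### 1.1 Correlation and 2-Bit Codes

Let $u,v\in\mathbb R^D$ be unit vectors with correlation $\rho=\langle u,v\rangle$. One projection produces
$$x=\langle u,r\rangle,\qquad y=\langle v,r\rangle,\qquad r\sim N(0,I_D).$$
Given a threshold $w>0$, the intervals $(-\infty,-w]$, $(-w,0]$, $(0,w]$, $(w,\infty)$ receive the codes $0,1,2,3$. *Region* $(i,j)$ is the event that $x$ has code $i$ and $y$ has code $j$. We write $P_{i,j}(\rho)$ for its probability, suppressing $w$. Primes on $P_{i,j}$ denote derivatives in $\rho$.

The main theorem of Li, Mitzenmacher and Shrivastava [7, Theorem 1] evaluates the Fisher information about $\rho$ in $k$ independent coded projections. It is Theorem 1 below.

### 1.2 Polar Coordinates

A complete proof has a statistical part and a Gaussian part. The statistical part is the textbook formula $k\sum (P')^2/P$ for multinomial information (see, e.g., [5, Eq. (8)]). It takes one line, and we claim no novelty for it. The Gaussian part shows that the probabilities are smooth and finds them and their derivatives. This is the calculation that [7] omits, and it is the part we simplify.

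The geometric tools are classical. The probability of a quadrant goes back at least to Sheppard [13]. Our function $F$ is Craig's integral [2] with a variable endpoint, which Simon [14] used for bivariate normal tails. After a substitution it is Owen's $T$-function [11], up to sign and an additive constant, and the last two identities of Lemma 1 are equivalent to formulas of Owen (see [9, Eqs. (3.14)–(3.17)]). Our contribution is the observation that these identities, read directly from the wedge, supply the whole Gaussian part. No cited result is used in the proof.

## 2 2-Bit Projections in a Wedge

Fix $w>0$ and $-1<\rho<1$, and put
$$\alpha=\arccos(-\rho)\in(0,\pi).$$
In the plane spanned by $u$ and $v$, choose orthonormal coordinates with $u=(0,1)$ and $v=(\sin\alpha,-\cos\alpha)$. The component of $r$ in this plane is a standard normal vector $(S\cos\Theta,S\sin\Theta)$. Thus $\Theta$ is uniform on $[0,2\pi)$ and independent of $S$, with $\Pr(S>s)=e^{-s^2/2}$, and
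$$x=S\sin\Theta,\qquad y=S\sin(\alpha-\Theta).\tag{1}$$
The quadrant $\{x>0,\ y>0\}$ is the wedge $\{0<\Theta<\alpha\}$. We ignore events of probability zero throughout.

### 2.1 Three Probabilities and Their Derivatives

On the ray $\Theta=\theta\in(0,\pi)$, the condition $x>w$ reads $S>w/\sin\theta$. Hence, for $0<t<\pi$,
$$F(t):=\Pr(x>w,\ 0<\Theta<t)=\frac1{2\pi}\int_0^t e^{-\frac{w^2}{2\sin^2\theta}}\,d\theta.\tag{2}$$
The function $F$ is smooth on $(0,\pi)$ and does not depend on $\rho$.

**Lemma 1.** *We have $P_{3,2}=P_{2,3}$ and*
$$P_{2,2}+2P_{2,3}+P_{3,3}=\frac{\alpha}{2\pi},\qquad P_{2,3}+P_{3,3}=F(\alpha),\qquad P_{3,3}=2F(\alpha/2).\tag{3}$$

**Proof:** Reflection in the bisector, $\Theta\mapsto\alpha-\Theta$, preserves probability and exchanges $x$ and $y$. So $P_{3,2}=P_{2,3}$. The first identity in (3) measures the whole wedge, and the second measures its part with $x>w$.

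For the third, half of the probability of region $(3,3)$ lies in $0<\Theta<\alpha/2$. There $y-x=2S\cos\frac\alpha2\,\sin(\frac\alpha2-\Theta)>0$, so $x>w$ already implies $y>w$. This half therefore has probability $F(\alpha/2)$. $\Box$

Now differentiate (3), using
$$\frac{d\alpha}{d\rho}=\frac1{\sqrt{1-\rho^2}},\qquad \sin^2\alpha=1-\rho^2,\qquad 2\sin^2\frac\alpha2=1+\rho .$$
With $c=1/(2\pi\sqrt{1-\rho^2})$, the three right-hand sides have derivatives $c$, $\ ce^{-w^2/(2(1-\rho^2))}$ and $ce^{-w^2/(1+\rho)}$. Subtraction gives
$$
\begin{aligned}
P_{3,3}&=2F(\tfrac\alpha2), & P'_{3,3}&=c\,e^{-\frac{w^2}{1+\rho}},\\
P_{2,3}&=F(\alpha)-2F(\tfrac\alpha2), & P'_{2,3}&=c\Big[e^{-\frac{w^2}{2(1-\rho^2)}}-e^{-\frac{w^2}{1+\rho}}\Big],\\
P_{2,2}&=\tfrac{\alpha}{2\pi}-2F(\alpha)+2F(\tfrac\alpha2),\quad & P'_{2,2}&=c\Big[1-2e^{-\frac{w^2}{2(1-\rho^2)}}+e^{-\frac{w^2}{1+\rho}}\Big].
\end{aligned}\tag{4}
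$$

### 2.2 Likelihood and Fisher Information

Let $k_{i,j}$ count the projections, out of $k$, that fall in region $(i,j)$. The log-likelihood and the Fisher information are
$$l(\rho)=\sum_{i,j}k_{i,j}\log P_{i,j}(\rho),\qquad I_{2,\rho,w}=-E\,l''(\rho).$$

**Theorem 1.** *For all $w>0$ and $-1<\rho<1$,*
$$I_{2,\rho,w}=2k\,\big[B(\rho)+B(-\rho)\big],\qquad\text{where}\quad B=\frac{(P'_{2,2})^2}{P_{2,2}}+2\,\frac{(P'_{2,3})^2}{P_{2,3}}+\frac{(P'_{3,3})^2}{P_{3,3}},$$
*and the probabilities and derivatives are given by (4).*

**Proof:** Negating $u$ or $v$ reverses the corresponding code and negates $\rho$, so
$$P_{3-i,j}(\rho)=P_{i,3-j}(\rho)=P_{i,j}(-\rho).\tag{5}$$
By (4) and (5), all sixteen probabilities are smooth. They are positive because each region contains a nonempty open subset of the plane. Since $Ek_{i,j}=kP_{i,j}$ and $\sum P_{i,j}\equiv1$,
$$-E\,l''=k\sum_{i,j}\left[\frac{(P'_{i,j})^2}{P_{i,j}}-P''_{i,j}\right]=k\sum_{i,j}\frac{(P'_{i,j})^2}{P_{i,j}}.\tag{6}$$
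The positive quadrant contributes $B(\rho)$ to the last sum. By (5), so does the opposite quadrant, and each of the other two contributes $B(-\rho)$. $\Box$

This completes the proof of the main theorem. The six-term quantity called $A$ in [7] is $B(\rho)+B(-\rho)$, and the derivatives in (4) are exactly those listed there. The next two subsections derive the accompanying statements of [7].

### 2.3 Comparison with One Bit

The four quadrants have probabilities $\alpha/(2\pi)$ and $(\pi-\alpha)/(2\pi)$, each occurring twice, with derivatives $\pm c$. Applied to these four cells, (6) gives the information in the signs alone:
$$I_{1,\rho}=2kc^2\left[\frac{2\pi}{\alpha}+\frac{2\pi}{\pi-\alpha}\right]=\frac{k}{(1-\rho^2)\,\alpha(\pi-\alpha)}.$$
The following result is stated without proof as [7, Theorem 2]. The factorization at $\rho=0$ that we use also appears in [5, Section 6]. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

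**Theorem 2.** *As $\rho\to0$, the ratio $I_{2,\rho,w}/I_{1,\rho}$ tends to $g(w)^2$, where*
$$g(w)=\frac12\left[\frac{(1-e^{-w^2/2})^2}{\Phi(w)-\frac12}+\frac{e^{-w^2}}{1-\Phi(w)}\right].$$

**Proof:** By continuity we may set $\rho=0$. Put
$$p_2=\Phi(w)-\tfrac12,\quad p_3=1-\Phi(w),\quad m_2=1-e^{-w^2/2},\quad m_3=e^{-w^2/2}.$$
For $i,j\in\{2,3\}$, independence gives $P_{i,j}=p_ip_j$, and (4) gives $P'_{i,j}=m_im_j/(2\pi)$. Therefore
$$B(0)=\frac1{4\pi^2}\left(\frac{m_2^2}{p_2}+\frac{m_3^2}{p_3}\right)^2=\frac{g(w)^2}{\pi^2}.$$
Now divide $I_{2,0,w}=4kB(0)$ by $I_{1,0}=4k/\pi^2$. $\Box$

### 2.4 Variance of the MLE

In [7], the link between information and variance is quoted from estimation theory. For completeness we verify it by the standard delta method. Extend the $P_{i,j}$ to $[-1,1]$ by continuity, set $0\log0=0$, and let the maximum likelihood estimator (MLE) $\hat\rho$ be any maximizer of $l$ on $[-1,1]$.

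**Theorem 3.** *For fixed $w>0$ and $-1<\rho<1$, we have $\operatorname{Var}(\hat\rho)=1/I_{2,\rho,w}+O(k^{-2})$.*

**Proof:** Let $p=(P_{i,j}(\rho))$ and $J=I_{2,\rho,w}/k$. We have $J>0$ because $P'_{3,3}>0$. For $q\in(0,\infty)^{16}$, put $L(q,\tau)=\sum q_{i,j}\log P_{i,j}(\tau)$.

Since $P_{3,3}$ is strictly increasing, Jensen's inequality shows that $L(p,\cdot)$ is maximal only at $\rho$. Since $e^L$ is jointly continuous and $[-1,1]$ is compact, all maximizers of $L(q,\cdot)$ tend to $\rho$ as $q\to p$. Also $\partial_\tau^2L(p,\rho)=-J\ne0$. By the implicit function theorem, the maximizer is unique and smooth in $q$ near $p$, with partial derivatives $P'_{i,j}/(JP_{i,j})$ at $p$.

With $\delta=(k_{i,j}/k)-p$, Taylor's formula gives
$$\hat\rho-\rho=\Lambda(\delta)+Q(\delta)+O(|\delta|^3),\qquad \Lambda(\delta)=\frac1J\sum_{i,j}\frac{P'_{i,j}}{P_{i,j}}\,\delta_{i,j}=\frac{l'(\rho)}{kJ},$$
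where $Q$ is a quadratic form. The estimate also holds when $\delta$ is bounded away from $0$, because all terms are bounded.

The vector $\delta$ is an average of $k$ i.i.d. bounded centered vectors. So its second moments are $O(k^{-1})$, and its third and fourth moments are $O(k^{-2})$. Hence $E(\hat\rho-\rho)=O(k^{-1})$ and
$$E(\hat\rho-\rho)^2=E\Lambda^2+2E(\Lambda Q)+O(E|\delta|^4)=E\Lambda^2+O(k^{-2}).$$
Finally, $l'(\rho)$ is a sum of $k$ independent centered terms, each of variance $J$ by (6). Thus $E\Lambda^2=1/(kJ)$. $\Box$

## 3 Other Derivations

We compare the proof of Theorem 1 with two earlier ways of doing the Gaussian part: (i) conditioning on one projection; (ii) Plackett's identity. All three routes share the steps (5) and (6).

### 3.1 Conditioning on One Projection

Given $x$, the variable $y$ is $N(\rho x,1-\rho^2)$. This yields the forms in which [7] records the probabilities:
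$$P_{2,2}=\int_0^w\phi(z)\left[\Phi\Big(\tfrac{w-\rho z}{\sqrt{1-\rho^2}}\Big)-\Phi\Big(\tfrac{-\rho z}{\sqrt{1-\rho^2}}\Big)\right]dz,\qquad P_{2,3}=\int_0^w\phi(z)\,\Phi\Big(\tfrac{\rho z-w}{\sqrt{1-\rho^2}}\Big)dz.$$
The formula for $P_{3,3}$ in [7] is the first identity of (3), since $\frac{\alpha}{2\pi}=\frac14+\frac{\arcsin\rho}{2\pi}$.

Here $\rho$ sits inside the integrands. To reach the derivatives in (4), one differentiates under the integral sign, completes squares, and evaluates the resulting Gaussian integrals. The quadrant probability must be obtained separately. The derivative for a square region with $\rho\ge0$ is [6, Lemma 1].

### 3.2 Plackett's Identity

The shortest earlier route that we know is the one used for polychoric correlation [10, 15]. It starts from the density
$$f(x,y)=\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\left(-\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\right)$$
and Plackett's identity $\partial_\rho f=\partial_x\partial_yf$ [12]. Integration over a region expresses $P'_{i,j}$ as a signed sum of the values of $f$ at its corners.

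This is brief when the identity is quoted, but the identity contains the calculation. A self-contained version must prove it, by computing both sides or by Fourier inversion. It must then justify differentiation under the integral over unbounded regions. One-dimensional formulas for the probabilities themselves need a further integration in $\rho$, or the conditioning above. Lemma 1 replaces these steps with one reflection and gives the values, the smoothness and the derivatives together.

Plackett's identity has the advantage of treating arbitrary rectangles at once. The 2-bit scheme does not need that generality, because every corner of every region lies on a side or on the bisector of its wedge.

## 4 Conclusion

In the plane of the two data vectors, changing their correlation leaves the Gaussian measure fixed and changes only the opening $\alpha$ of a wedge. The region probabilities in that wedge are integer combinations of $\alpha/(2\pi)$, $F(\alpha)$ and $F(\alpha/2)$. Differentiating these three quantities gives the Fisher information formula of [7] over its full range.
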